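\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\NNN}{\mathsf N}
\newcommand{\FF}{\mathcal F}
\newcommand{\II}{\mathcal I}
\newcommand{\GG}{\mathcal E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
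\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\numberwithin{equation}{section}

\title{\sffamily THE COST OF EVALUATION ERRORS IN\\
MONOTONE EQUILIBRIUM PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many inexact values of a smooth monotone bifunction $F$ on
the unit ball of $\RR^d$ are needed to find a point $x$ such that
$\inf_yF(x,y)\geq-\varepsilon$. Suppose that $d$ and $1/\varepsilon$ both
exceed a fixed power of $\log(d/\varepsilon)$. Then, up to logarithmic
factors, the optimal number of evaluations under standard Gaussian noise
is $d^2\varepsilon^{-4}$, and the largest level of bounded errors
compatible with polynomially many evaluations is $\varepsilon^2/\sqrt d$.
The lower bounds hold for all randomized methods. They separate monotone
equilibrium problems from convex minimization and saddle point problems,
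where $\varepsilon^{-2}$ evaluations suffice and errors of order
$\varepsilon$ are tolerated, up to logarithms and powers of $d$. At the
price of larger powers of $d$, an outer approximation method attains the
same exponents of $\varepsilon$ for nonsmooth Lipschitz bifunctions under
a convex constraint which contains a solution.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C33; Secondary 47H05, 65K15, 90C56, 90C60.

\noindent{\bfseries Keywords:}
equilibrium problem, evaluation errors, monotone bifunction, oracle
complexity, outer approximation, resolvent.
}

\section{Introduction}

This paper is concerned with the following quantitative form of the
constrained equilibrium problem.

\begin{problem}
\label{prob:1}
Let $d\geq2$, let $\BB$ be the closed Euclidean unit ball of $\RR^d$, and
let $S\subset C\subset\BB$ be closed convex sets, where $C$ has nonempty
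interior. Let $F\colon C^2\to\RR$ be such that, for all $x,x',y,y'$ in $C$,
\begin{enumerate}
\item $F(x,x)=0$ and $F(x,\cdot)$ is convex;
\item $F(x,y)+F(y,x)\leq0$;
\item $|F(x,y)-F(x',y')|\leq\|x-x'\|+\|y-y'\|$.
\end{enumerate}
Set $\gap_F(x)=-\min_{y\in C}F(x,y)$ and suppose that $\gap_F$ vanishes at
some point of $S$ (when $S=C$, this follows from Ky Fan's inequality).
Given $\varepsilon\in\left]0,1/2\right]$,
\begin{equation}
\label{e:prob}
\text{find}\quad x\in S\quad\text{such that}\quad
\gap_F(x)\leq\varepsilon.
\end{equation}
The sets $C$ and $S$ are known, whereas $F$ is accessible only through
calls. At call $k=0,1,\ldots$ one selects $(x_k,y_k)\in C^2$ and receives
\begin{equation}
\label{e:oracle}
o_k=F(x_k,y_k)+e_k+\sigma\xi_k,\quad\text{where}\quad|e_k|\leq\delta.
\end{equation}
The error $e_k$ may depend on $F$, on the past, and on $(x_k,y_k)$. The
variable $\xi_k$ is standard Gaussian and independent of everything that
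precedes it. The levels $\delta\geq0$ and $\sigma\geq0$ are known.
\end{problem}

Monotone bifunctions provide a common framework for convex minimization,
saddle point problems, and variational inequalities \cite{Blum94}, and
many algorithms for these problems carry over to it \cite{ComH05}. In
\cite[Section~4]{Bric11}, Brice\~no-Arias solves constrained equilibrium
problems in the presence of computational errors. His method requires at
iteration $n$ a point in the $\delta_n$--resolvent of a bifunction, where
$\sum_n\sqrt{\delta_n}<+\infty$, and finding such a point is a problem of
the form \eqref{e:prob}. This leads us to ask how accurately the
bifunction itself must be known, and whether the general framework is as
robust to errors as its special cases.

Much is known for convex minimization, that is, when $F(x,y)=f(y)-f(x)$.
Under noise, $\varepsilon^{-2}$ calls suffice up to logarithms and powers
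of $d$ \cite{Agar13,Bell15}, and the order $d^2\varepsilon^{-2}$ is
necessary \cite{Sham13}. Bounded errors of order $\varepsilon/d$ are
tolerated \cite{Bell15}, and the threshold for polynomial solvability in
the Lipschitz case is $\max\{\varepsilon^2/\sqrt d,\varepsilon/d\}$ up to
logarithms \cite{Rist16}. Methods using only function values have also
been analyzed for saddle point problems \cite{Bezn21} and for monotone
games \cite{Brav18}. For Problem~\ref{prob:1}, we know of no earlier lower
bound on the effect of errors beyond those inherited from minimization.

We show that the general problem is strictly harder. Consider smooth
bifunctions, let $S=C=\BB$, and suppose that $d$ and $1/\varepsilon$ exceed
a fixed power of $\log(d/\varepsilon)$. Up to powers of this logarithm,
the optimal number of calls for $(\delta,\sigma)=(0,1)$ is
$d^2\varepsilon^{-4}$, and the threshold for polynomial solvability for
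$\sigma=0$ is $\delta=\varepsilon^2/\sqrt d$ (Corollary~\ref{c:sharp}).
In particular, no method whose cost is polynomial in $d$ can improve the
exponent $4$. Yet the gap of a \emph{given} point can be tested, within a
constant factor, at a cost with exponent $2$, since this is a convex
minimization problem. The difficulty lies in finding a point that passes
the test.

The lower bounds, which are the main contribution, are proved in
Section~\ref{sec:2}. Section~\ref{sec:3} matches them for smooth
bifunctions. Section~\ref{sec:4} treats Problem~\ref{prob:1} in general
by outer approximation. Both upper bounds are assembled from known
techniques, which are credited where they are used.

\begin{notation}
The scalar product of $\RR^d$ is $\scal{\cdot}{\cdot}$. The projector onto
a nonempty closed convex set $D$ is $P_D$ and the distance to it is $d_D$.
We set $\ell=\log(d/\varepsilon)$. Note that $\gap_F$ is nonnegative and
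$1$--Lipschitz continuous.

We denote by $\FF_d$ the class of \emph{smooth} bifunctions. These are the
functions $F\colon\BB^2\to\RR$ which satisfy (i)--(iii) and whose gradient
$\nabla_2F$ with respect to the second variable exists on
$\BB\times\operatorname{int}\BB$ and satisfies there
\begin{equation}
\label{e:smooth}
\|\nabla_2F(x,y)-\nabla_2F(x',y')\|\leq\|x-x'\|+\|y-y'\|.
\end{equation}
A method with $N$ calls chooses $(x_k,y_k)_{0\leq k<N}$ and an output $x_N$
as measurable functions of the previous answers and of a random seed. Only
calls are counted. We denote by $\NNN(d,\varepsilon,\delta,\sigma)$ the
least $N$ for which some method solves \eqref{e:prob} for $S=C=\BB$ with
probability at least $2/3$, for every $F\in\FF_d$ and every admissible
choice of the errors $e_k$.
\end{notation}

\section{Construction and lower bounds}
\label{sec:2}

\begin{theorem}
\label{t:0}
There exists an absolute constant $\kappa$ such that the following hold
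for every integer $n\geq2$, every $d\geq n^\kappa$, and every
$\varepsilon\in\left]0,n^{-\kappa}\right]$.
\begin{enumerate}
\item For every $\sigma>0$,\quad
$\NNN(d,\varepsilon,0,\sigma)\geq
\min\big\{2^n,\;n^{-\kappa}\sigma^2d^2\varepsilon^{-4}\big\}$.
\item For every $\delta\geq n^\kappa\varepsilon^2/\sqrt d$,\quad
$\NNN(d,\varepsilon,\delta,0)\geq2^n$.
\end{enumerate}
Both bounds remain valid for the subclass of $\FF_d$ defined by
$F(x,y)+F(y,x)\leq-n^{-\kappa}\|x-y\|^2$.
\end{theorem}

The idea is as follows. Near $x$, the function $F(x,\cdot)$ is governed by
a monotone operator, whose values would lead quickly to a solution. Far
from $x$, it essentially displays a single descent direction for that
operator. We choose these directions so that they lead along a path with
$2^n$ vertices, and we scale the construction so that the operator itself
affects the values of $F$ only at the order $\varepsilon^2$.

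\begin{notation}
Fix $n\geq2$ and set $M=2^n$, $q=n+1$, and
\begin{equation}
\label{e:param}
\rho=2q,\quad\beta=\frac1{8q},\quad\tau=\frac1{32q},\quad
\mu=\frac1{2\rho^2},\quad R=\frac{4\rho}{\mu},\quad
\zeta=\frac{\tau^2}{2R^2},\quad\Lambda=8(25\rho^2+1).
\end{equation}
A quantity is \emph{moderate} if it is at most $n^c$ for an absolute
constant $c$; in particular, the bound does not depend on $d$. The numbers
in \eqref{e:param} and their inverses are moderate. We write
$\bar x=P_{R\BB}x$.

Let $\II$ be the family of the $2M-1$ dyadic subintervals of
$\{0,\ldots,M-1\}$. For $0\leq t<M$, let $\mathcal Z_t$ consist of those
which contain $t$, and let $\mathcal A_t$ consist of the maximal ones
contained in $\{t,\ldots,M-1\}$. Both families have at most $q$ members.
Since $\mathcal A_s$ is a partition of $\{s,\ldots,M-1\}$, the family
$\mathcal A_s\cap\mathcal Z_t$ has one member if $s\leq t$ and none
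otherwise. This is the classical dyadic factorization of the triangular
matrix (cf.\ \cite{Kwap70}).

Our instances depend on a parameter
$\omega=(\omega_I)_{I\in\II}$ in the Euclidean space $(\RR^d)^{\II}$. Set
\begin{equation}
u_I=P_{2\BB}\,\omega_I,\qquad a_t=\sum_{I\in\mathcal A_t}u_I,\qquad
z_t=\sum_{I\in\mathcal Z_t}u_I,
\end{equation}
so that $\|a_t\|\leq\rho$ and $\|z_t\|\leq\rho$. Let $\GG$ be the set of
those $\omega$ for which
$|\scal{\omega_I}{\omega_J}-1_{I=J}|\leq\zeta$ for all $I$ and $J$ in $\II$.
If $\omega\in\GG$, then $u_I=\omega_I$ for every $I$ and
\begin{equation}
\label{e:triang}
|\scal{a_s}{z_t}-1_{s\leq t}|\leq q^2\zeta\leq1/16.
\end{equation}
\end{notation}

We first build a monotone operator for which $z_t$ provides a descent
direction at every point that is poorly correlated with the vectors
$(u_I)_{\min I\geq t}$. It is defined through the logit equilibrium
\cite{McKe95} of a skew-symmetric game.

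\begin{lemma}
\label{l:op}
There exist operators $G\colon\RR^d\to\RR^d$, indexed by $\omega$, such
that the following hold.
\begin{enumerate}
\item $\|Gx\|\leq5\rho$, and $(\omega,x)\mapsto Gx$ has a moderate
Lipschitz constant.
\item $H\colon x\mapsto Gx+\mu(x-\bar x)$ is $(3\mu/4)$--strongly monotone.
\item Let $\omega\in\GG$, $x\in\RR^d$, and $0\leq t<M$. If
$\scal{u_I}{\bar x}\leq2\tau$ whenever $\min I\geq t$, then
$\scal{Gx}{\bar x-z_t}\geq1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be the skew-symmetric $M\times M$ matrix with entries
$\Omega_{ts}=\operatorname{sign}(s-t)/2$. By Brouwer's theorem, for every
$c\in\RR^M$ there exists a probability vector $\lambda$ such that
\begin{equation}
\label{e:logit}
\lambda_t=\frac{\exp\big((c_t+(\Omega\lambda)_t)/\beta\big)}
{\sum_s\exp\big((c_s+(\Omega\lambda)_s)/\beta\big)}\qquad(0\leq t<M).
\end{equation}
If $\lambda'$ corresponds to $c'$, then Pinsker's inequality and the
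skew-symmetry of $\Omega$ give
\begin{equation}
\label{e:pinsker}
\beta\|\lambda-\lambda'\|_1^2\leq
\beta\sum_t(\lambda_t-\lambda'_t)(\log\lambda_t-\log\lambda'_t)
=\scal{\lambda-\lambda'}{c-c'}.
\end{equation}
Hence $\lambda$ is unique and
$\|\lambda-\lambda'\|_1\leq\|c-c'\|_\infty/\beta$. Furthermore, for
every $t$,
\begin{equation}
\label{e:softmax}
c_t+(\Omega\lambda)_t
\leq\beta\log\sum_se^{(c_s+(\Omega\lambda)_s)/\beta}
=\scal{\lambda}{c+\Omega\lambda}-\beta\sum_s\lambda_s\log\lambda_s
\leq\scal{\lambda}{c}+\frac18.
\end{equation}
Given $x\in\RR^d$, take $c_t=-\scal{a_t}{x}$ and define
\begin{equation}
Kx=-\sum_t\lambda_ta_t,\qquad
\chi(x)=P_{[0,1]}\big(2-\|x\|/R\big),\qquad
Gx=\mu\bar x+\chi(x)Kx.
\end{equation}

(i): We have $\|Kx\|\leq\rho$ and $\mu R=4\rho$. The operator $K$ is
$(\rho^2/\beta)$--Lipschitz continuous. Each $a_t$ is a $q$--Lipschitz
function of $\omega$, so that, for $\|x\|\leq2R$, $Kx$ is a
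$q(1+2R\rho/\beta)$--Lipschitz function of $\omega$. The claim follows
because $\chi$ is $(1/R)$--Lipschitz continuous and vanishes outside
$2R\BB$.

(ii): By \eqref{e:pinsker}, $K$ is monotone. Therefore
\begin{equation}
\scal{\chi(x)Kx-\chi(y)Ky}{x-y}\geq
\big(\chi(x)-\chi(y)\big)\scal{Ky}{x-y}\geq-\frac{\rho}{R}\|x-y\|^2.
\end{equation}
Since $H=\mu\Id+\chi K$ and $\rho/R=\mu/4$, we obtain (ii).

(iii): If $\|x\|>R$, then
$\scal{Gx}{\bar x-z_t}\geq\mu R(R-\rho)-\rho(R+\rho)=3\rho R-5\rho^2\geq1/8$.
Now suppose that $\|x\|\leq R$, so that $\bar x=x$ and $\chi(x)=1$. The
hypothesis yields $c_t\geq-2q\tau=-1/16$. Moreover,
$\scal{Kx}{x}=\scal{\lambda}{c}$ and
\begin{equation}
(\Omega\lambda)_t+\sum_{s\leq t}\lambda_s=\frac{1+\lambda_t}{2}\geq\frac12.
\end{equation}
Thus, by \eqref{e:softmax} and \eqref{e:triang},
\begin{equation}
\scal{Kx}{x-z_t}\geq c_t+(\Omega\lambda)_t-\frac18
+\sum_{s\leq t}\lambda_s-\frac1{16}\geq\frac14.
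\end{equation}
It remains to add the inequality
$\mu\scal{x}{x-z_t}\geq-\mu\rho^2/4=-1/8$.
\end{proof}

Next, we define bifunctions $\Phi_0,\ldots,\Phi_M$. The last one gives the
hard instance, and the others serve in the analysis. Let
$k\in\{0,\ldots,M\}$ and $x\in\RR^d$. Mark the intervals $I\in\II$ such
that $\min I<k$ independently, with probabilities
\begin{equation}
\varphi_I(x)=P_{[0,1]}\big(\scal{u_I}{\bar x}/\tau-1\big),
\end{equation}
and let $T\in\{0,\ldots,k\}$ be the least $t\geq0$ such that no marked
interval satisfies $\min I\geq t$. We use only the law of $T$, whose
weights are denoted by $(\pi_{k,t}(x))_{0\leq t\leq M}$. Set
\begin{equation}
v_k(x)=\sum_{t<M}\pi_{k,t}(x)(\bar x-z_t)\qquad\text{and}\qquad
w_k(x)=\sum_{t<M}\pi_{k,t}(x).
\end{equation}
Then $\|v_k(x)\|\leq2R$, and $w_k(x)=1$ if $k<M$. Let $D_k(x)$ be the
closed ball with center $\Lambda v_k(x)$ and radius $m_k(x)$, where
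\begin{equation}
\label{e:radius}
m_k(x)^2=\max\Big\{1,\;\Lambda^2\|v_k(x)\|^2-\frac{\Lambda}{4}w_k(x)
+\frac{\Lambda}{8}\Big\},
\end{equation}
and, for every $y\in\RR^d$, set
\begin{equation}
\label{e:Phi}
\Phi_k(x,y)=\mu\scal{x-\bar x}{y-x}
+\max_{g\in D_k(x)}\Big(\scal{g}{y-x}-\frac1\mu\|g-Gx\|^2\Big).
\end{equation}
The last term is a smoothing, in the sense of \cite{Nest05}, of the support
function of $D_k(x)$. Long hidden paths appear in the lower bounds for
Brouwer fixed points of \cite{Hirs89}, and thresholds that ignore small
correlations are a standard tool against randomized methods (see, e.g.,
\cite{Carm20}).

\begin{lemma}
\label{l:bif}
There exists a moderate $L\geq1$, depending only on $n$, such that, for
every $r\in\left]0,1/(2R)\right]$, the functions
\begin{equation}
F_k\colon\BB^2\to\RR\colon(x,y)\mapsto\frac{r^2}{6L}\,\Phi_k(x/r,y/r)
\end{equation}
have the following properties.
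\begin{enumerate}
\item If $\omega\in\GG$, then $F_M\in\FF_d$ and
$F_M(x,y)+F_M(y,x)\leq-\mu\|x-y\|^2/(24L)$.
\item Let $k<M$, and fix $(x,y)\in\BB^2$ and $(\omega_I)_{\min I\leq k}$.
Then $F_k(x,y)$ is an $r^2$--Lipschitz function of $(\omega_I)_{\min I>k}$.
\item Let $k<M$ and let $x\in\BB$ be such that
$\scal{\omega_I}{P_{R\BB}(x/r)}\leq\tau$ whenever $\min I\geq k$. Then
$F_k(x,\cdot)=F_M(x,\cdot)$. If, in addition, $\omega\in\GG$, then
$\gap_{F_M}(x)\geq r/(384RL)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $M$ in $\pi_{M,t}$, $v_M$, $w_M$, $m_M$, $D_M$, and
$\Phi_M$.

(i): Let $\omega\in\GG$ and $x\in\RR^d$. If $t<M$ and $\pi_t(x)>0$, then
$\varphi_I(x)<1$ whenever $\min I\geq t$, and Lemma~\ref{l:op}(iii)
applies. Hence $\scal{Gx}{v(x)}\geq w(x)/8$ and, since
$\|Gx\|^2\leq\Lambda/8-1$,
\begin{equation}
\|Gx-\Lambda v(x)\|^2+1\leq\Lambda^2\|v(x)\|^2-\frac\Lambda4w(x)
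+\frac\Lambda8.
\end{equation}
Thus, the maximum in \eqref{e:radius} is attained by the second term.
Upon expanding the inequality which defines $D(x)$, we find that
\begin{equation}
\label{e:ball}
Gx\in D(x)\qquad\text{and}\qquad(\forall g\in D(x))\quad
\scal{g}{v(x)}\geq\frac{w(x)}{8}-\frac1{16}.
\end{equation}
In particular, $\Phi(x,x)=0$. The function $\Phi(x,\cdot)$ is convex, and
maximizing over all $g\in\RR^d$ in \eqref{e:Phi} gives
$\Phi(x,y)\leq\scal{Hx}{y-x}+\mu\|y-x\|^2/4$. By Lemma~\ref{l:op}(ii),
\begin{equation}
\Phi(x,y)+\Phi(y,x)\leq-\frac\mu4\|x-y\|^2.
\end{equation}

We turn to regularity. The maximizer in \eqref{e:Phi} is unique and
\begin{equation}
\label{e:grad}
\nabla_2\Phi(x,y)=\mu(x-\bar x)+P_{D(x)}\big(Gx+\mu(y-x)/2\big).
\end{equation}
If $j$ intervals satisfy $\scal{u_I}{\bar x}>\tau$, then summing these
inequalities and using Cauchy--Schwarz yields
$j^2\tau^2\leq R^2(j+j^2\zeta)$, that is, $j\leq2R^2/\tau^2$. Coupling the
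marks at two points $x$ and $x'$, we therefore get
\begin{equation}
\sum_t|\pi_t(x)-\pi_t(x')|\leq2\sum_{I\in\II}|\varphi_I(x)-\varphi_I(x')|
\leq\frac{16R^2}{\tau^3}\|x-x'\|.
\end{equation}
Consequently, $v$ and $w$ have moderate Lipschitz constants, and so does
$m$, because $m\geq1$. The projection of a point onto a ball is
$1$--Lipschitz in the point, $2$--Lipschitz in the center, and
$1$--Lipschitz in the radius. Thus, by \eqref{e:grad}, there is a moderate
$L\geq5\rho$ such that $\nabla_2\Phi/L$ satisfies \eqref{e:smooth} on
$\RR^d\times\RR^d$. As $\nabla_2\Phi(0,0)=G0$, it follows that
$6\nabla_2F_M$ satisfies \eqref{e:smooth} and that
$\|\nabla_2F_M\|\leq(r+2)/6\leq1/2$ on $\BB^2$. Finally, for $x,x',y$ in
$\BB$, the function $F_M(x,\cdot)-F_M(x',\cdot)$ is
$(\|x-x'\|/6)$--Lipschitz continuous, so that
\begin{equation}
|F_M(x,y)-F_M(x',y)|\leq|F_M(x,x')|+\frac16\|x-x'\|\,\|y-x'\|
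\leq\|x-x'\|.
\end{equation}
This proves (i).

(ii): For $t\leq k$, the vector $z_t$ involves only intervals such that
$\min I\leq k$. Hence $D_k(x)$ does not depend on $(\omega_I)_{\min I>k}$,
and these variables enter \eqref{e:Phi} only through $\|g-Gx\|^2/\mu$. The
norms of $Gx$ and of all $g\in D_k(x)$ are moderate, for every $\omega$.
By Lemma~\ref{l:op}(i), $\Phi_k(x,y)$ has a moderate Lipschitz constant
with respect to $(\omega_I)_{\min I>k}$, uniformly in
$(x,y)\in\RR^d\times\RR^d$. It suffices to choose $L$ larger than this
constant.

(iii): Set $X=x/r$. By assumption, $\varphi_I(X)=0$ whenever
$\min I\geq k$. Hence $\pi_{k,t}(X)=\pi_t(X)$ for every $t$, which gives
$F_k(x,\cdot)=F_M(x,\cdot)$ and $w(X)=1$. Thus $v(X)=\bar X-p$ for some
$p\in\rho\BB$, and therefore $\scal{X-\bar X}{v(X)}\geq0$.

Set $y=x-v(X)/(4R)$. If $\|x\|\leq1/2$, then $y\in\BB$. Otherwise
$\bar X=Rx/\|x\|$ and $\|y\|\leq\|x\|-1/4+\rho/(4R)\leq1$. If
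$\omega\in\GG$, then \eqref{e:Phi} and \eqref{e:ball} yield
$\Phi(X,y/r)\leq-1/(64Rr)$, that is, $F_M(x,y)\leq-r/(384RL)$.
\end{proof}

We shall use three standard facts \cite{Bouc13}. Let $\gamma$ be the
centered Gaussian measure with covariance $\Id/d$ on a Euclidean space of
any dimension. If $f$ is $\chi$--Lipschitz continuous and $s>0$, then
\begin{equation}
\label{e:conc}
\gamma\Big(\Big|f-\int f\,d\gamma\Big|>s\Big)\leq2e^{-ds^2/(2\chi^2)}.
\end{equation}
If $p$ is positive, bounded, and locally Lipschitz continuous, then the
logarithmic Sobolev inequality states that
\begin{equation}
\label{e:lsi}
\int p\log\frac{p}{\int p\,d\gamma}\,d\gamma\leq
\frac1{2d}\int\|\nabla\log p\|^2p\,d\gamma.
\end{equation}
Lastly, for probability measures $P$ and $Q$, an event $A$, and
$\theta>0$, the variational formula for the relative entropy gives
\begin{equation}
\label{e:dv}
\theta P(A)\leq\KL(P\,\|\,Q)+\log\int e^{\theta1_A}dQ
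\leq\KL(P\,\|\,Q)+e^\theta Q(A).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:0}]
Set $r=400RL\varepsilon$ and $\theta=d\tau^2/(4R^2)$. Draw the vectors
$\omega_I$ independently, each centered Gaussian with covariance $\Id/d$.
By the Chernoff bound, each inequality defining $\GG$ fails with
probability at most $2e^{-d\zeta^2/8}$. Since $R$, $L$, $1/\mu$, $1/\tau$,
and $1/\zeta$ are moderate, for $\kappa$ large enough the hypotheses imply
that
\begin{equation}
\label{e:large}
r\leq\frac1{2R},\quad\frac{\mu}{24L}\geq n^{-\kappa},\quad
\PP(\omega\in\GG)\geq\frac34,\quad\theta\geq1,\quad
2M^2e^{-\theta}\leq\frac16.
\end{equation}
Note also that
\begin{equation}
\label{e:tail}
(\forall X\in R\BB)(\forall I\in\II)\quad
\PP\big(\scal{\omega_I}{X}>\tau\big)\leq e^{-2\theta}.
\end{equation}

Consider a method whose number $N$ of calls is less than the asserted
bound, so that $N<M$. When $\omega\in\GG$, apply it to $F_M$. Let $W$ be
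the event that $\omega\in\GG$ and $\gap_{F_M}(x_N)\leq\varepsilon$. If the
method succeeded with probability at least $2/3$ on each of these
instances, we would have $\PP(W)\geq1/2$. We show that $\PP(W)\leq1/3$.
For this purpose we may fix the seed, so that the method is deterministic.
We write $X_k=P_{R\BB}(x_k/r)$.

(i): For every $\omega$, consider the auxiliary run in which call $k$ is
answered by $o_k=F_k(x_k,y_k)+\sigma\xi_k$. For $I\in\II$, set
$k_I=\min\{N,\min I\}$ and let $A_I$ be the event that, in this run,
$\scal{\omega_I}{X_k}>\tau$ for some $k\leq k_I$. Suppose that
$\omega\in\GG$ and that no $A_I$ occurs. By Lemma~\ref{l:bif}(iii) and
induction on $k$, the auxiliary run coincides with the true run driven by
the same noise, and $\gap_{F_M}(x_N)\geq r/(384RL)>\varepsilon$. Hence
\begin{equation}
\label{e:union}
\PP(W)\leq\sum_{I\in\II}\PP(A_I).
\end{equation}

We now bound the information that the auxiliary run collects on each
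$\omega_I$; for this use of Fisher information, compare \cite{Aras19}.
Write $F_k(x_k,y_k)=f_k(\omega,o_0,\ldots,o_{k-1})$ and let $\nabla_I$ be
the gradient with respect to $\omega_I$, the answers being held fixed. The
joint law of $\omega$ and the answers has a density. Therefore
Lemma~\ref{l:bif}(ii) and Rademacher's theorem give
\begin{equation}
\label{e:sumgrad}
\sum_{\min I>k}\|\nabla_If_k\|^2\leq r^4\quad\text{almost surely.}
\end{equation}

Fix $I$ and set $o^I=(o_k)_{k<k_I}$. Given $\omega$, the density $p$ of
$o^I$ is a constant multiple of
$\exp(-\sum_{k<k_I}(o_k-f_k)^2/(2\sigma^2))$. Thus
$\nabla_I\log p=\sigma^{-1}\sum_{k<k_I}\xi_k\nabla_If_k$, which is a sum of
martingale differences. Conditionally on $(\omega_J)_{J\neq I}$, let $P_I$
be the law of $(\omega_I,o^I)$ and let $Q_I$ be the product of its two
marginals. Apply \eqref{e:lsi} to $p$ as a function of $\omega_I$, and
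integrate over $o^I$ and $(\omega_J)_{J\neq I}$. This yields
\begin{equation}
\label{e:info}
\EE\,\KL(P_I\,\|\,Q_I)\leq\frac1{2d}\EE\|\nabla_I\log p\|^2
=\frac1{2d\sigma^2}\sum_{k<k_I}\EE\|\nabla_If_k\|^2.
\end{equation}
The points $X_0,\ldots,X_{k_I}$ are functions of $o^I$, so that
\eqref{e:tail} gives $Q_I(A_I)\leq Me^{-2\theta}$. Combining
\eqref{e:union}, \eqref{e:dv}, \eqref{e:info}, \eqref{e:sumgrad}, and
\eqref{e:large}, we obtain
\begin{equation}
\PP(W)\leq\frac1\theta\Big(\frac{Nr^4}{2d\sigma^2}+2M^2e^{-\theta}\Big)
\leq\frac{2R^2(400RL)^4}{\tau^2}\cdot\frac{N\varepsilon^4}{\sigma^2d^2}
+\frac16.
\end{equation}
The first factor is moderate and the second is less than $n^{-\kappa}$.
Hence $\PP(W)\leq1/3$ for $\kappa$ large enough.

(ii): Let $\widehat F_k(x,y)$ be the mean of $F_k(x,y)$ over
$(\omega_I)_{\min I>k}$. In the true run, answer call $k$ by
$\widehat F_k(x_k,y_k)$ if this number is within $\delta$ of
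$F_M(x_k,y_k)$, and by $F_M(x_k,y_k)$ otherwise. These errors are
admissible.

In the auxiliary run, always answer $\widehat F_k(x_k,y_k)$. There, the
points chosen at step $k\leq N$ depend only on $(\omega_I)_{\min I<k}$.
Hence, by \eqref{e:tail}, \eqref{e:conc}, and Lemma~\ref{l:bif}(ii),
outside an event of probability at most
\begin{equation}
\label{e:badii}
2M^2e^{-2\theta}+2M\exp\Big(-\frac{d\delta^2}{2r^4}\Big)
\leq\frac16+2^{n+1}\exp\Big(-\frac{n^{2\kappa}}{2(400RL)^4}\Big),
\end{equation}
we have $\scal{\omega_I}{X_k}\leq\tau$ whenever $k\leq\min\{N,\min I\}$, and
$|F_k(x_k,y_k)-\widehat F_k(x_k,y_k)|\leq\delta$ whenever $k<N$. If, in
addition, $\omega\in\GG$, then Lemma~\ref{l:bif}(iii) shows that the two
runs coincide and that $\gap_{F_M}(x_N)>\varepsilon$. For $\kappa$ large
enough, \eqref{e:badii} is at most $1/3$, and so is $\PP(W)$.

The last assertion follows from Lemma~\ref{l:bif}(i) and \eqref{e:large}.
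\end{proof}

\begin{remark}
Let $\omega\in\GG$, set $\nu=\mu/(24L)$, and set
$\widetilde F(x,y)=F_M(x,y)/\nu-\scal{x}{y-x}$. Then $\widetilde F$ is
monotone, and it is a moderate multiple of a member of $\FF_d$. The
solutions to \eqref{e:prob} for $F_M$ form the set
\begin{equation}
\menge{z\in\BB}{(\forall y\in\BB)\;\;
\widetilde F(z,y)+\scal{z}{y-z}\geq-\varepsilon/\nu},
\end{equation}
which is the $(\varepsilon/\nu)$--resolvent of $\widetilde F$ at $0$ in the
sense of \cite{Bric11}. Thus, the bounds of Theorem~\ref{t:0} already
apply to a single inexact resolvent step.
\end{remark}

\section{Smooth equilibrium problems}
\label{sec:3}

Throughout this section, $F\in\FF_d$ and $S=C=\BB$. We combine the
one-point gradient estimator \cite{Flax05,Nemi83} with recursive
regularization, which was introduced for minimization in \cite{Alle18} and
adapted to minimax problems in \cite{Chen24}.

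\begin{algorithm}
\label{algo:smooth}
Set $J=\lceil\log_2(12/\varepsilon)\rceil$, $s=\varepsilon/(240J)$,
$V=2d^2(4+\sigma^2/s^2)+32$, $m=\lceil V/s^2\rceil$, $D=(1-s)\BB$, and
$c_0=0$. For $j=0,\ldots,J$, set $\mu_j=2^{j-J}$ and $x_0=c_j$, perform
\begin{equation}
(\forall k\in\{0,\ldots,m-1\})\quad
\left\lfloor
\begin{array}{l}
\text{draw }u_k\text{ uniformly from the unit sphere}\\
o_k=\text{answer to the call at }(x_k,x_k+su_k)\\
g_k=(d/s)\,o_ku_k+\sum_{i=0}^j\mu_i(x_k-c_i)\\
x_{k+1}=P_D\big(x_k-2g_k/(\mu_j(k+2))\big),
\end{array}
\right.
\end{equation}
and set $c_{j+1}=x_m$. The output is $c_{J+1}$.
\end{algorithm}

\begin{proposition}
\label{p:smooth}
Suppose that $\delta\leq s^2/\sqrt d$. Then Algorithm~\ref{algo:smooth}
solves \eqref{e:prob} with probability at least $2/3$, and it makes
$O\big(d^2J^3\varepsilon^{-2}(1+\sigma^2J^2\varepsilon^{-2})\big)$ calls.
\end{proposition}

\begin{proof}
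For $x\in D$, set $Bx=\nabla_2F(x,x)$. Since $F(x,y)\geq\scal{Bx}{y-x}$,
the continuous operator $B$ is monotone. Hence
$B_j=B+\sum_{i\leq j}\mu_i(\Id-c_i)$ is $\mu_j$--strongly monotone, and
there is a unique $z_j\in D$ such that $\scal{B_jz_j}{y-z_j}\geq0$ for
every $y\in D$.

Fix a stage $j$. By the divergence theorem, the conditional mean of
$(d/s)F(x_k,x_k+su_k)u_k$ given the past is the average of
$\nabla_2F(x_k,\cdot)$ over $x_k+s\BB$, which is within $s$ of $Bx_k$.
Since $\EE|\scal{a}{u_k}|\leq1/\sqrt d$ for every unit vector $a$, the
error $e_k$ moves this mean by at most $\sqrt d\,\delta/s\leq s$. Thus, the
conditional mean of $g_k$ is within $2s$ of $B_jx_k$. Moreover,
$\EE\|g_k\|^2\leq V$, because $|F(x_k,x_k+su_k)+e_k|\leq2s$ and
$\sum_i\mu_i\leq2$.

Set $h_k=\EE\|x_k-z_j\|^2-4s^2/\mu_j^2$. We have
$\scal{B_jx_k}{x_k-z_j}\geq\mu_j\|x_k-z_j\|^2$ and
$4s\|x_k-z_j\|\leq\mu_j\|x_k-z_j\|^2+4s^2/\mu_j$. The nonexpansiveness of
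$P_D$ therefore yields
\begin{equation}
h_{k+1}\leq\frac{k}{k+2}\,h_k+\frac{4V}{\mu_j^2(k+2)^2}.
\end{equation}
Multiplying by $(k+1)(k+2)$ and summing, we get
$h_m\leq4V/(\mu_j^2(m+1))\leq4s^2/\mu_j^2$. Hence
$\Delta_j=\|c_{j+1}-z_j\|$ satisfies
\begin{equation}
\label{e:Delta}
\EE\Delta_j\leq3s/\mu_j.
\end{equation}

For $j<J$, the inequalities defining $z_j$ and $z_{j+1}$ and the
monotonicity of $B_j$ give $\scal{z_{j+1}-c_{j+1}}{z_j-z_{j+1}}\geq0$,
whence $\|z_{j+1}-z_j\|\leq\Delta_j$. It follows from \eqref{e:Delta} that,
for $1\leq i\leq J$,
\begin{equation}
\EE\|z_J-c_i\|\leq\EE\Delta_{i-1}+\sum_{j=i-1}^{J-1}\EE\Delta_j
\leq\frac{18s}{\mu_i}.
\end{equation}
Thus, $b=\sum_{i=0}^J\mu_i(z_J-c_i)$ satisfies $\EE\|b\|\leq2^{-J}+18Js$.
For every $y\in\BB$,
\begin{equation}
F(z_J,y)\geq F\big(z_J,(1-s)y\big)-s\geq\scal{Bz_J}{(1-s)y-z_J}-s
\geq-2\|b\|-s.
\end{equation}
Altogether,
$\EE\gap_F(c_{J+1})\leq2\EE\|b\|+s+\EE\Delta_J\leq2^{1-J}+40Js
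\leq\varepsilon/3$, and we conclude by Markov's inequality. The number of
calls is $(J+1)m$.
\end{proof}

\begin{corollary}
\label{c:sharp}
There exists an absolute constant $c$ such that the following hold
whenever $\min\{d,1/\varepsilon\}\geq\ell^{c}$.
\begin{enumerate}
\item $\ell^{-c}d^2\varepsilon^{-4}\leq\NNN(d,\varepsilon,0,1)\leq
\ell^{c}d^2\varepsilon^{-4}$.
\item If $\delta\leq\ell^{-c}\varepsilon^2/\sqrt d$, then
$\NNN(d,\varepsilon,\delta,0)\leq\ell^{c}d^2\varepsilon^{-2}$.
\item If $\delta\geq\ell^{c}\varepsilon^2/\sqrt d$, then
$\NNN(d,\varepsilon,\delta,0)\geq2^{\ell^2}$, which is superpolynomial in
$d/\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\ell\geq\log4>1$, absolute constants are absorbed by powers of
$\ell$. The upper bounds follow from Proposition~\ref{p:smooth}. For the
lower bounds, apply Theorem~\ref{t:0} with
$n=\lceil\log_2(d^2\varepsilon^{-4})\rceil$ in (i), and with
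$n=\lceil\ell^2\rceil$ in (iii).
\end{proof}

\section{Nonsmooth problems with convex constraints}
\label{sec:4}

We return to the general setting of Problem~\ref{prob:1}. A neighborhood
of a solution will be enclosed in half-spaces computed from inexact
values. The next two lemmas are versions of the pyramid construction and
of the shallow-cut ellipsoid method of Nemirovsky and Yudin \cite{Nemi83}
(see also \cite{Agar13,Grot88}). We prove them in the form needed here.

\begin{lemma}
\label{l:cut}
Set $\beta=1/(6d^{3/2})$. There is an absolute constant $c_0\geq2$ with the
following property. Let $f$ be a real-valued convex function on a convex
set containing $\beta\BB$, let $\gamma>0$, and suppose that $f$ can be
evaluated with error at most $\delta\leq\gamma/(c_0d^6)$. Then $O(d^5)$
evaluations produce a unit vector $a$ such that $\scal{a}{y}\leq1/(2d)$
for every $y\in\BB$ in the domain of $f$ such that $f(y)\leq f(0)-\gamma$.
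\end{lemma}

\begin{proof}
Set $k_0=\lceil4\beta^{-2}\log(3\sqrt d)\rceil=O(d^4)$, and choose $c_0$ so
that $(2k_0+2)\delta\leq\beta\gamma/(2\sqrt d)$. Evaluate $f$ at the $2d$
vertices of $Q=\menge{p}{\|p\|_1\leq\beta}$, and let $p_0$ be a vertex with
the largest answer. Given $p_k$, where $k<k_0$, take an orthonormal basis
$(v_i)_{1\leq i<d}$ of $p_k^\perp$ and evaluate $f$ at the points
\begin{equation}
q_i^\pm=(1-\beta^2)p_k\pm\beta\|p_k\|v_i.
\end{equation}
They satisfy $0<\|q_i^\pm\|^2\leq(1-\beta^2/2)\|p_k\|^2$. If the answer at
one of them is at least the answer at $p_k$ minus $2\delta$, call that
point $p_{k+1}$ and keep its answer. Otherwise, return $a=p_k/\|p_k\|$. If
$p_{k_0}$ is reached, return any unit vector.

Let $y$ be as in the statement and set $f_*=\max f(Q)-f(0)$. Since
$-\beta y/\sqrt d\in Q$, convexity gives $f_*\geq\beta\gamma/\sqrt d$.
Hence every $p_k$ which is constructed satisfies
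\begin{equation}
\label{e:apex}
f(p_k)\geq f(0)+f_*-(2k+2)\delta\geq f(0)+f_*/2.
\end{equation}
The point $p_{k_0}$ would lie in $Q/3$, where $f\leq f(0)+f_*/3$. Thus, the
procedure returns at some point $p=p_k$ with $k<k_0$. Then
$f(q_i^\pm)<f(p)$ for every $i$ and, by \eqref{e:apex}, $f(y)<f(p)$.

It follows that $p$ is not a convex combination of $y$ and the points
$q_i^\pm$. Hence $y-p$ is not in the convex cone generated by the vectors
$p-q_i^\pm=\beta\|p\|(\beta a\mp v_i)$. This cone contains every $h$ such
that $\scal{a}{h}\geq\beta\sqrt d\,\|h\|$. Therefore
$\scal{a}{y}\leq\|p\|+\beta\sqrt d\,\|y-p\|\leq3\beta\sqrt d=1/(2d)$.
\end{proof}

\begin{lemma}
\label{l:search}
Let $K\subset C$ be an unknown set, let $\alpha\in\left]0,1/2\right]$, and
let $\gamma>0$. Suppose that a test, applied to any $x\in C$, either
accepts $x$ or supplies a convex function $f\colon C\to\RR$ which satisfies
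$f\leq f(x)-\gamma$ on $K$ and can be evaluated with error at most
$\gamma/(c_0d^6)$. Then there is a deterministic search which performs
$O(d^2\log(d/\alpha))$ tests, each followed by $O(d^5)$ evaluations, and
which ends with an accepted point whenever $(1-\alpha)z+\alpha C\subset K$
for some $z\in C$.
\end{lemma}

\begin{proof}
Start from the ellipsoid of least volume containing $C$. By John's
theorem, its volume is at most $d^d\vol C$. Given an ellipsoid containing
$K$, use affine coordinates in which it is $\BB$, and let $\beta$ be as in
Lemma~\ref{l:cut}. If $\beta\BB\not\subset C$, separation gives a unit
vector $a$ such that $\scal{a}{\cdot}\leq\beta$ on $C$. Otherwise, test the
center, stop if it is accepted, and apply Lemma~\ref{l:cut} if it is not.

Unless we have stopped, every $y\in K$ satisfies $\|y\|\leq1$ and
$-1\leq\scal{a}{y}\leq b$, where $b=1/(2d)$. Hence $K$ is contained in the
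ellipsoid
\begin{equation}
\menge{y\in\RR^d}{\|y\|^2+b\big(\scal{a}{y}+1\big)\big(\scal{a}{y}-b\big)
\leq1},
\end{equation}
with which we continue. The ratio of its volume to that of $\BB$ is at
most $(1+5b^2/4)^{d/2}(1+b)^{-1/2}\leq e^{-1/(16d)}$. We stop after
$\lfloor16d^2\log(d/\alpha)\rfloor+1$ steps. If no point has been
accepted, the last ellipsoid has volume less than $\alpha^d\vol C$, and $K$
contains no translate of $\alpha C$.
\end{proof}

The auxiliary point $w$ in the next algorithm plays the same role as in
combined relaxation methods \cite{Konn01}. For variational inequalities,
such a step is coupled with the ellipsoid method in \cite{Anag25}.

\begin{algorithm}
\label{algo:outer}
Set $\eta=\varepsilon/8$. Run the search of Lemma~\ref{l:search} with
$\alpha=\eta^2/32$, $\gamma=\eta^2/16$, and the following test at $x\in C$.
\begin{enumerate}
\item If $d_S(x)>\eta$, supply $f=d_S$.
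\item Otherwise, run an inner search with $\alpha=\eta/2$ and
$\gamma=\eta$. Its test at $y\in C$ makes one call at $(x,y)$, accepts $y$
if the answer is at most $-3\eta/2$, and supplies $F(x,\cdot)$ otherwise.
\item If the inner search accepts no point, accept $x$ and output $P_Sx$.
\item If it accepts $y$, set $w=x+\eta(y-x)/4$ and supply $f=F(w,\cdot)$.
\end{enumerate}
When $F$ is known to be concave in its first variable, supply
$f=-F(\cdot,y)$ in (iv) instead, and take $\gamma=\eta/2$ in the outer
search.
\end{algorithm}

\begin{proposition}
\label{p:outer}
There exists an absolute constant $c$ such that the following holds. In
Problem~\ref{prob:1}, set $p=1$ if $F$ is known to be concave in its first
variable, and $p=2$ otherwise. Suppose that
$\delta\leq\varepsilon^p/(cd^6)$.
\begin{enumerate}
\item If $\sigma=0$, Algorithm~\ref{algo:outer} solves \eqref{e:prob} with
$O(d^9\ell^2)$ calls.
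\item If $\sigma>0$, the same algorithm, with each answer replaced by an
average over repeated calls, solves \eqref{e:prob} with probability at
least $2/3$ with
$O\big(d^9\ell^2(1+\sigma^2d^{12}\ell\,\varepsilon^{-2p})\big)$ calls.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\gamma$ be the parameter of the outer search, set
$\delta_0=\gamma/(c_0d^6)$, and choose $c$ so that $\delta\leq\delta_0/2$.

(i): We use only the fact that the errors are at most
$\delta_0\leq\eta/2$. Consider an inner search and set
$K_x=\menge{y\in C}{F(x,y)\leq-3\eta}$. An accepted point satisfies
$F(x,y)\leq-\eta$. A rejected point satisfies $F(x,y)>-2\eta$, so that the
test is valid for $K_x$. If $\gap_F(x)>4\eta$ and $y^*$ minimizes
$F(x,\cdot)$, then $K_x$ contains $(1-\eta/2)y^*+(\eta/2)C$, and some point
is accepted by Lemma~\ref{l:search}. Hence, in step (iii),
$\gap_F(x)\leq4\eta$ and $\gap_F(P_Sx)\leq5\eta\leq\varepsilon$.

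It remains to show that the outer search accepts a point. Let $z\in S$ be
such that $\gap_F(z)=0$, and set
$K=\menge{y\in C}{\|y-z\|\leq\eta^2/16}$. This set contains
$(1-\alpha)z+\alpha C$ for $\alpha=\eta^2/32$. By Lemma~\ref{l:search}, it
suffices to check that the test is valid for $K$. This is clear in step
(i). In step (iv), $\|w-x\|\leq\eta/2$, so that $F(w,y)\leq-\eta/2$ and
\begin{equation}
0=F(w,w)\leq\Big(1-\frac\eta4\Big)F(w,x)+\frac\eta4F(w,y)
\leq\Big(1-\frac\eta4\Big)F(w,x)-\frac{\eta^2}{8}.
\end{equation}
Thus $f(x)\geq\eta^2/8$. On the other hand, $F(w,z)\leq-F(z,w)\leq0$, and
hence $f\leq\eta^2/16$ on $K$. In the concave case, $f=-F(\cdot,y)$ is
convex, $f(x)\geq\eta$, and $f(z)\leq0$, so that
$f\leq\eta^2/16\leq f(x)-\eta/2$ on $K$.

There are $O(d^2\ell)$ outer steps, each of which uses $O(d^7\ell)$ calls.

(ii): Whatever the answers are, the algorithm requests at most
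$N_0=O(d^9\ell^2)$ values. Compute each of them as the average of
$\lceil8\sigma^2\delta_0^{-2}\log(6N_0)\rceil$ answers. The Gaussian part
of an average exceeds $\delta_0/2$ in absolute value with probability at
most $1/(3N_0)$. Hence, with probability at least $2/3$, all the errors
are at most $\delta_0$ and the proof of (i) applies.
\end{proof}

\begin{remark}
The case $p=1$ includes convex minimization, as well as the bifunctions
$F((u,v),(u',v'))=f(u',v)-f(u,v')$ of convex-concave saddle point
problems. Among bounds that are polynomial in $d$, the exponent of
$1/\varepsilon$ under noise is therefore at most $2$ for these problems.
For Problem~\ref{prob:1} it is exactly $4$, by Proposition~\ref{p:outer}
and Corollary~\ref{c:sharp}(i) applied with $d$ a sufficiently large power
of $\log(1/\varepsilon)$.
\end{remark}

\begin{remark}
Our lower bounds concern the accuracy criterion \eqref{e:prob}, and not
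the weaker criterion $\sup_{y\in C}F(y,x)\leq\varepsilon$. They also
require $d$ to grow like a power of $\log(1/\varepsilon)$. We have not
determined the optimal exponent in a fixed dimension, nor the optimal
powers of $d$ in Proposition~\ref{p:outer}.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{Agar13}
A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin,
Stochastic convex optimization with bandit feedback,
{\em SIAM J. Optim.} 23 (2013), 213--240.

\bibitem{Alle18}
Z. Allen-Zhu, How to make the gradients small stochastically: even faster
convex and nonconvex SGD, {\em Adv. Neural Inf. Process. Syst.} 31 (2018).

\bibitem{Anag25}
I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang,
A polynomial-time algorithm for variational inequalities under the Minty
condition, preprint, 2025.

\bibitem{Aras19}
E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade,
A family of Bayesian Cram\'er--Rao bounds, and inequalities for
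log-concave priors, {\em Proc. IEEE Int. Symp. Inform. Theory}, 2019.

\bibitem{Bell15}
A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin,
Escaping the local minima via simulated annealing: optimization of
approximately convex functions, {\em Proc. Conf. Learning Theory}, 2015.

\bibitem{Bezn21}
A. Beznosikov, V. Novitskii, and A. Gasnikov,
One-point gradient-free methods for smooth and non-smooth saddle-point
problems, arXiv:2103.00321, 2021.

\bibitem{Blum94}
E. Blum and W. Oettli, From optimization and variational inequalities to
equilibrium problems, {\em Math. Student} 63 (1994), 123--145.

\bibitem{Bouc13}
S. Boucheron, G. Lugosi, and P. Massart,
{\em Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Brav18}
M. Bravo, D. S. Leslie, and P. Mertikopoulos,
Bandit learning in concave $N$-person games, arXiv:1810.01925, 2018.

\bibitem{Bric11}
L. M. Brice\~no-Arias, Outer approximation method for constrained
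composite fixed point problems involving Lipschitz pseudo contractive
operators, {\em Numer. Funct. Anal. Optim.} 32 (2011), 1099--1115.

\bibitem{Carm20}
Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford,
Lower bounds for finding stationary points I,
{\em Math. Program.} 184 (2020), 71--120.

\bibitem{Chen24}
L. Chen and L. Luo, Near-optimal algorithms for making the gradient small
in stochastic minimax optimization, {\em J. Mach. Learn. Res.} 25 (2024).

\bibitem{ComH05}
P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert
spaces, {\em J. Nonlinear Convex Anal.} 6 (2005), 117--136.

\bibitem{Flax05}
A. D. Flaxman, A. T. Kalai, and H. B. McMahan,
Online convex optimization in the bandit setting: gradient descent without
a gradient, {\em Proc. ACM-SIAM Symp. Discrete Algorithms}, 2005.

\bibitem{Grot88}
M. Gr\"otschel, L. Lov\'asz, and A. Schrijver,
{\em Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

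\bibitem{Hirs89}
M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis,
Exponential lower bounds for finding Brouwer fixed points,
{\em J. Complexity} 5 (1989), 379--416.

\bibitem{Konn01}
I. V. Konnov, {\em Combined Relaxation Methods for Variational
Inequalities}, Springer, 2001.

\bibitem{Kwap70}
S. Kwapie\'n and A. Pe{\l}czy\'nski, The main triangle projection in
matrix spaces and its applications, {\em Studia Math.} 34 (1970), 43--68.

\bibitem{McKe95}
R. D. McKelvey and T. R. Palfrey, Quantal response equilibria for normal
form games, {\em Games Econom. Behav.} 10 (1995), 6--38.

\bibitem{Nemi83}
A. S. Nemirovsky and D. B. Yudin, {\em Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nest05}
Yu. Nesterov, Smooth minimization of non-smooth functions,
{\em Math. Program.} 103 (2005), 127--152.

\bibitem{Rist16}
A. Risteski and Y. Li, Algorithms and matching lower bounds for
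approximately-convex optimization,
{\em Adv. Neural Inf. Process. Syst.} 29 (2016).

\bibitem{Sham13}
O. Shamir, On the complexity of bandit and derivative-free stochastic
convex optimization, {\em Proc. Conf. Learning Theory}, 2013.

\end{thebibliography}
\end{document}
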